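# A short proof of strong ergodicity for slowly cooled serial update dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ finite-valued variables, updated one at a time at a uniformly chosen site by a time-dependent rule. Suppose that at time $n$ any two update laws at the same site overlap by at least a constant times $n^{-\alpha}$, and that their time derivative is $O(t^{-\delta})$, where $0<\alpha N<1$ and $\delta>2\alpha N$. We give a short proof that the law at time $n$ is within $O(n^{2\alpha N-\delta})$ of the invariant distribution of the $n$th transition. When these distributions converge, this yields the strong ergodicity theorem of Gielis and Maes, now including the endpoint of their range of exponents. The proof follows the amount by which the law fails to be invariant, and applies one elementary inequality twice.

## 1. Introduction

In simulated annealing a Markov chain is run while its noise is slowly switched off. Each transition matrix $P_n$ has an invariant distribution $\mu_n$, and the method works if the true law $\nu_n$ of the chain keeps up with this moving target. The difficulty is that relaxation becomes slower as the noise disappears.

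Geman and Geman [3] proved convergence for Gibbs updates under sufficiently slow logarithmic cooling. Tsallis and Stariolo [11] proposed non-Gibbsian rules, for which Nishimori and Inoue [7] obtained weak ergodicity under power-law cooling. Gielis and Maes [4] treated general serial update dynamics. Their main result, theorem 2 of [4], gives strong ergodicity with a rate. Apart from the existence of $\lim_n\mu_n$, it assumes only that the noise vanishes slowly enough and that the update rule varies slowly enough.

The proof in [4] follows the classical plan [5] of measuring how far the target moves. Weak ergodicity is established first, by dominating a coupling with an auxiliary Bernoulli process. The error is then written as a telescoping sum over the increments $\mu_{k+1}-\mu_k$, and each increment is bounded by a second, infinite telescoping sum. An integral estimate and the tuning of an intermediate time complete the argument.

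We know of no later proof of this theorem, but there are related general results that compare the chain with one whose kernel is frozen. Roberts and Rosenthal [8] do so for adaptive algorithms, and Kovchegov [6] for linear interpolations between two kernels. The closest is the adiabatic theorem of Walton [12, theorem 1]. It needs a contraction in one step, which serial updates lack when $N\geqslant3$, but it can be adapted with an $N$-step estimate such as our lemma 1. This is the shortest route we can assemble from the literature. It expands the error over the whole past, rearranges a double sum, splits the time interval in half and bounds an exponentially small remainder.

The proof given here needs none of these sums or splittings. We follow the *defect of invariance*
$$w_n=\nu_nP_n-\nu_n ,$$
which does not involve $\mu_n$. It satisfies
$$w_n-w_{n-1}P_n=\nu_{n-1}(P_n-P_{n-1})P_n,\qquad (\nu_n-\mu_n)P_n-(\nu_n-\mu_n)=w_n. \tag{1}$$
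By the first identity, a slowly varying rule keeps the defect small. By the second, a law with small defect is close to equilibrium. Both deductions use the same $N$-step inequality, and each loses one factor of the relaxation time. The invariant distributions at different times are never compared, and weak ergodicity is not needed beforehand.

The tools are not new. The contraction is of Dobrushin's type [2], and comes from a sweep through all sites as in [3, 4]. The scalar induction in lemma 2 is a case of Chung's lemma [1]. The passage from the defect to the distance is Seneta's perturbation computation [10], applied to the true law. Bounding a fixed-point residual first is a familiar device for iterations of nonexpansive maps [9, 13]. Our contribution is to bring that device to the present problem through (1). Every estimate we use is proved below.

Section 2 states the main theorem together with its two companions from [4], which follow from the same inequality. Section 3 gives an application to annealing. The two lemmas are in section 4, and the theorems are proved in section 5.

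## 2. Definitions and main results

Let $\Omega_0=\{1,\dots,M\}$ and $\Omega=\Omega_0^N$. We write $\eta^{i,\zeta}$ for the configuration obtained from $\eta\in\Omega$ by putting the value $\zeta$ at site $i$. For $f:\Omega\to\mathbb R$, let $\|f\|$ be the supremum norm and
$$|||f|||=\sum_{i=1}^N\max_{\eta,\zeta}|f(\eta^{i,\zeta})-f(\eta)|.$$
For a signed measure $\rho$ put $\|\rho\|_1=\sum_\sigma|\rho(\sigma)|$. For probability distributions put $\mathrm{var}(p,p')=\frac12\|p-p'\|_1$. Changing the sites one by one shows that any two values of $f$ differ by at most $|||f|||$. Hence
$$|\rho(f)|\leqslant\|\rho\|_1\,|||f|||\qquad\text{if $\rho$ has total mass zero.} \tag{2}$$

For each real $t\geqslant0$, site $i$ and configuration $\eta$, we are given a distribution $p_t^{(i)}(\cdot|\eta)$ on $\Omega_0$. In [4] it depends on $t$ through a noise parameter $\beta_t$, but this plays no role here. The stochastic matrix $P_t$ selects a uniform site and redraws its value:
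$$P_tf(\eta)=\frac1N\sum_{i=1}^N\sum_{\zeta\in\Omega_0}p^{(i)}_t(\zeta|\eta)\,f(\eta^{i,\zeta}).$$
The $n$th step of the dynamics uses $P_n$, and $P^{n_0,n}=P_{n_0+1}\cdots P_n$. Measures are row vectors. We denote by $\mu_n$ any probability distribution with $\mu_nP_n=\mu_n$; one exists because $\Omega$ is finite.

**Definition 1.** *The dynamics is weakly ergodic if $P^{n_0,n}f(\eta)-P^{n_0,n}f(\eta')\to0$ as $n\to\infty$, for all $f,n_0,\eta,\eta'$.*

**Definition 2.** *Suppose that $\mu_\infty=\lim_n\mu_n$ exists. The dynamics is strongly ergodic if $\|P^{n_0,n}f-\mu_\infty(f)\|\to0$ as $n\to\infty$, for all $f$ and $n_0$.*

The two parameters of [4] are
$$q_n=\max_{i,\eta,\eta'}\mathrm{var}\big(p_n^{(i)}(\cdot|\eta),p_n^{(i)}(\cdot|\eta')\big),\qquad \Gamma(t)=\max_{i,\eta}\sum_\zeta\Big|\frac{\mathrm d}{\mathrm dt}p^{(i)}_t(\zeta|\eta)\Big|.$$
Our hypotheses involve constants $0<c\leqslant1$, $B<\infty$ and an integer $n_1\geqslant1$:
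$$1-q_n\geqslant c\,n^{-\alpha}\qquad\text{for all }n\geqslant n_1, \tag{A}$$
$$\Gamma(t)\text{ exists and }\Gamma(t)\leqslant B\,t^{-\delta}\qquad\text{for all }t\geqslant n_1. \tag{B}$$

**Theorem 1.** *If (A) holds with $0<\alpha<1/N$, then the dynamics is weakly ergodic. With $\lambda=c^NN^{-N-1}$, for all $f$ and $n\geqslant n_0 \geqslant 0$,*
$$\max_{\eta,\eta'}|P^{n_0,n}f(\eta)-P^{n_0,n}f(\eta')|\leqslant 2\mathrm e^{n_1+1}|||f|||\exp\big(-\lambda(n^{1-\alpha N}-n_0^{1-\alpha N})\big).$$

The next statement is the main theorem.

**Theorem 2.** *Suppose that (A) and (B) hold with $0<\alpha<1/N$ and $\delta>2\alpha N$. For each $n_0\geqslant0$ there is a finite $C=C(N,\alpha,\delta,c,B,n_1,n_0)$ such that, for all $f$ and $n>n_0$,*
$$\|P^{n_0,n}f-\mu_n(f)\|\leqslant C\,|||f|||\,n^{2\alpha N-\delta}. \tag{3}$$
*Consequently, if $\mu_\infty$ exists, the dynamics is strongly ergodic and*
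$$\|P^{0,n}f-\mu_\infty(f)\|\leqslant|\mu_\infty(f)-\mu_n(f)|+C\,|||f|||\,n^{-\gamma} \tag{4}$$
*for every $n\geqslant1$ and every $0<\gamma\leqslant\delta-2\alpha N$.*

**Theorem 3.** *Suppose that the hypotheses of theorem 2 hold and that $\mu_\infty$ exists. Let a second serial update dynamics satisfy*
$$\max_{i,\eta}\mathrm{var}\big(p_n^{(i)}(\cdot|\eta),\tilde p_n^{(i)}(\cdot|\eta)\big)=O(n^{-b})\qquad\text{for some }b>\alpha N. \tag{5}$$
*Then its invariant distributions $\tilde\mu_n$ converge to $\mu_\infty$, and it is strongly ergodic.*

**Remark 1.** These statements contain theorems 1–3 of [4]. The hypotheses there are $n^\alpha(1-q_n)\to\infty$ and $t^\delta\Gamma(t)\to0$, which imply (A) and (B) with $c=B=1$. The existence of $\mu_\infty$ is assumed there too, as part of the definition of strong ergodicity. In [4], the bound (4) is obtained for $\gamma<\delta-2\alpha N$ with a constant that may depend on $M$. Here the endpoint is included and $M$ does not enter.

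**Remark 2.** The constant in (4) has to depend on the time from which (B) holds, although this dependence is not listed in [4]. To see this, take $N=1$ and $M=2$. At each step keep the value with probability $\frac12$, and otherwise draw it from $m_t$. Let $m_t$ move smoothly from the point mass at 1, for $t\leqslant T-1$, to the point mass at 2, for $t\geqslant T$. Then $q_n=\frac12$ for every $n$, whatever the integer $T$, and $\mu_T=\mu_\infty$ is the point mass at 2. The chain started at 1 is still there at time $T$ with probability $\frac12$, so (4) forces $C\geqslant T^\gamma/2$.

## 3. Simulated annealing

Let $U$ be a non-constant energy function on $\Omega$ with minimum $0$, maximum $U_{\max}$ and least positive value $U_{\min}$. Let $\mu_{\min}$ be the uniform distribution on its minima. Following [4], take
$$p_t^{(i)}(\zeta|\eta)\propto F\big(\beta_tU(\eta^{i,\zeta})\big),$$
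with either $F(x)=\mathrm e^{-x}$ or $F(x)=(1+x)^{-s}$, $s>0$. Detailed balance gives $\mu_n\propto F(\beta_nU)$. Fix $0<\alpha<1/(2N)$, and define the schedule by $F(\beta_tU_{\max})=(1+t)^{-\alpha}$.

Every value $\zeta$ is drawn with probability at least $(1+t)^{-\alpha}/M$. Thus $1-q_n\geqslant(1+n)^{-\alpha}$, which gives (A).

For both choices of $F$, the quantity $-\frac{\mathrm d}{\mathrm dt}\log F(\beta_tu)$ increases from $0$ to $\alpha/(1+t)$ as $u$ goes from $0$ to $U_{\max}$. The logarithmic derivative of $p^{(i)}_t(\zeta|\eta)$ is the difference between an average of such quantities and one of them. Hence $\Gamma(t)\leqslant\alpha/(1+t)$, which gives (B) with $\delta=1$.

Finally, $\mu_n(U>0)\leqslant M^NF(\beta_nU_{\min})$, and $\mu_n$ conditioned on $U=0$ is $\mu_{\min}$. So theorem 2 yields, with a constant independent of $f$ and $n$,
$$\|P^{0,n}f-\mu_{\min}(f)\|\leqslant C\,|||f|||\,\big(F(\beta_nU_{\min})+n^{2\alpha N-1}\big).$$
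For the Gibbs factor, the first term in the bracket is $(1+n)^{-\alpha U_{\min}/U_{\max}}$. For the power law it is at most $(U_{\max}/U_{\min})^s(1+n)^{-\alpha}$, and the choice $\alpha=1/(2N+1)$ gives the rate $n^{-1/(2N+1)}$.

## 4. A contraction argument

Throughout this section we assume (A), and we write
$$a=\alpha N\in(0,1),\qquad \varepsilon_n=(c\,n^{-\alpha}/N)^N=\varepsilon_1n^{-a}\leqslant1 .$$

**Lemma 1.** *Let $n\geqslant n_1$ and $K_1,\dots,K_N\in\{P_{n_1},\dots,P_n\}$, with repetitions allowed. If $\rho_0,\dots,\rho_N$ have total mass zero and $\|\rho_i-\rho_{i-1}K_i\|_1\leqslant r$ for $i=1,\dots,N$, then*
$$\|\rho_N\|_1\leqslant(1-\varepsilon_n)\|\rho_0\|_1+Nr. \tag{6}$$

**Proof.** Stochastic matrices do not increase $\|\cdot\|_1$, so $\|\rho_N-\rho_0K_1\cdots K_N\|_1\leqslant Nr$. It remains to bound $\rho_0K_1\cdots K_N$. By scaling, we may suppose that the positive and negative parts of $\rho_0$ are probability distributions, so that $\|\rho_0\|_1=2$.

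Start one copy of the chain $K_1,\dots,K_N$ from each part, and select the same site in both copies at every step. If the two laws of the new value are $p$ and $p'$, give the pair $(\zeta,\zeta)$ probability $\min\{p(\zeta),p'(\zeta)\}$ and pair off the remaining mass arbitrarily. The new values then agree with probability $1-\mathrm{var}(p,p')\geqslant cn^{-\alpha}$.

So, whatever the past, step $i$ selects site $i$ and writes the same value in both copies with probability at least $cn^{-\alpha}/N$. With probability at least $\varepsilon_n$ this happens for all $i=1,\dots,N$, and the copies end up equal. Therefore $\|\rho_0K_1\cdots K_N\|_1\leqslant2(1-\varepsilon_n)$. □

Taking all $\rho_i=\rho$ and all $K_i=P_n$ in (6) gives, for $n\geqslant n_1$ and $\rho$ of total mass zero,
$$\|\rho\|_1\leqslant\frac N{\varepsilon_n}\,\|\rho P_n-\rho\|_1. \tag{7}$$
The next lemma is the time-dependent counterpart of (7).

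**Lemma 2.** *Let $b>a$. Suppose that $\rho_n$, $n\geqslant n_1$, have total mass zero and $\|\rho_n\|_1\leqslant2$, and that $\|\rho_n-\rho_{n-1}P_n\|_1\leqslant Rn^{-b}$ for $n>n_1$. Then $\|\rho_n\|_1\leqslant Cn^{a-b}$ for $n\geqslant n_1$, with $C=C(N,\alpha,c,n_1,b,R)$.*

**Proof.** Put $x_n=n^{b-a}\|\rho_n\|_1$. For $n\geqslant n_1+2N$, apply (6) to $\rho_{n-N},\dots,\rho_n$ with $r=R(n/2)^{-b}$, and multiply by $n^{b-a}$:
$$x_n\leqslant(1-\varepsilon_n)(1-N/n)^{a-b}\,x_{n-N}+\tfrac12\varepsilon_nD,\qquad D=2^{b+1}NR/\varepsilon_1 .$$
Because $a<1$, we have $(1-N/n)^{a-b}=1+O(1/n)\leqslant1+\frac12\varepsilon_n$ from some time $n_2\geqslant n_1+2N$ on. For $n\geqslant n_2$, then,
$$x_n\leqslant(1-\tfrac12\varepsilon_n)\,x_{n-N}+\tfrac12\varepsilon_nD\leqslant\max\{x_{n-N},D\}.$$
By induction, $x_n\leqslant\max\{2n_2^{\,b-a},D\}$ for all $n\geqslant n_1$. □

## 5. Proofs

We keep the notation $a$ and $\varepsilon_n$. The proof of theorem 2 does not use theorem 1.

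**Proof of theorem 1.** The case $n=0$ is trivial, so let $n\geqslant1$. The time interval $(\max\{n_0,n_1\},n]$ contains $J\geqslant(n-n_0)/N-n_1-1$ disjoint blocks of $N$ steps. Let $\rho$ be the difference of the laws at time $n$ of the chains started from $\eta$ and $\eta'$ at time $n_0$. Applying (6) with $r=0$ to each block gives
$$\|\rho\|_1\leqslant2(1-\varepsilon_n)^J\leqslant2\mathrm e^{n_1+1}\exp\big(-\lambda n^{-a}(n-n_0)\big).$$
Now use $n^{-a}(n-n_0)\geqslant n^{1-a}-n_0^{1-a}$ and (2). □

**Proof of theorem 2.** Enlarge $n_1$ so that $n_1\geqslant n_0$. Let $\nu_n$ be the law at time $n$ of the chain started from $\eta$ at time $n_0$, and put $w_n=\nu_nP_n-\nu_n$. This measure has total mass zero and $\|w_n\|_1\leqslant2$.

For $n>n_1$, the relation $\nu_n=\nu_{n-1}P_n$ gives
$$w_n-w_{n-1}P_n=\nu_{n-1}\big[(P_n-I)-(P_{n-1}-I)\big]P_n=\nu_{n-1}(P_n-P_{n-1})P_n .$$
The derivative of $t\mapsto\nu_{n-1}P_t$ has norm at most $\Gamma(t)$. By (B) and the mean value inequality, the right-hand side thus has norm at most $B(n-1)^{-\delta}\leqslant2^\delta Bn^{-\delta}$. Lemma 2 gives $\|w_n\|_1\leqslant C'n^{a-\delta}$.

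Since $\mu_nP_n=\mu_n$, we have $(\nu_n-\mu_n)P_n-(\nu_n-\mu_n)=w_n$. Hence, by (7),
$$\|\nu_n-\mu_n\|_1\leqslant\frac N{\varepsilon_n}\|w_n\|_1\leqslant\frac{NC'}{\varepsilon_1}\,n^{2a-\delta}\qquad(n\geqslant n_1).$$
The constant does not depend on $\eta$. Enlarging it covers $n_0<n<n_1$, where the left-hand side is at most 2. Then (2) gives (3), and the triangle inequality gives (4) and strong ergodicity. □

**Proof of theorem 3.** By (5), $\|\nu(\tilde P_n-P_n)\|_1=O(n^{-b})$ uniformly over probability distributions $\nu$. Start both dynamics from $\eta$ at time $n_0$, and enlarge $n_1$ so that $n_1\geqslant n_0$. Their laws and invariant distributions satisfy
$$(\tilde\nu_n-\nu_n)-(\tilde\nu_{n-1}-\nu_{n-1})P_n=\tilde\nu_{n-1}(\tilde P_n-P_n),$$
$$(\tilde\mu_n-\mu_n)-(\tilde\mu_n-\mu_n)P_n=\tilde\mu_n(\tilde P_n-P_n).$$
Lemma 2 applied to the first identity, and (7) applied to the second, show that $\|\tilde\nu_n-\nu_n\|_1$ and $\|\tilde\mu_n-\mu_n\|_1$ are $O(n^{a-b})$. We have $\mu_n\to\mu_\infty$ by assumption and $\nu_n\to\mu_\infty$ by theorem 2. So $\tilde\mu_n$ and $\tilde\nu_n$ also converge to $\mu_\infty$. □
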